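# How many non-convex equalities does the Optimal Power Flow problem need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study exact formulations of the optimal power flow (OPF) problem made of convex constraints and $k$ scalar equalities $\zeta_j=t_j^2$, which a spatial branch-and-bound must enforce. For $n$ buses, Lambert lowered $k$ from $\mathcal O(n^2)$ to $2n$. We determine the smallest possible $k$. Under a mild assumption on the network, it is the dimension of the feasible set. For generic strictly feasible instances this is $2g$, where $g$ is the number of generator buses, whatever the value of $n$. The minimum is attained with second-order cone constraints, and in polynomial size for all but an exponentially small proportion of demands. The construction applies to general quadratic systems. Under an explicit loading condition, we also give a formulation of size $\mathcal O(n)$ that branches only on generator voltages and whose root bound is at least the rank relaxation value. Without a loading condition, exponential ill-conditioning can be unavoidable.

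**Key words:** Optimal Power Flow, convex reformulation, spatial branch-and-bound, second-order cone programming

## 1. Introduction

An electric network has a set $\mathcal N=\mathcal N_g\cup\mathcal N_d$ of $n$ buses. The $g$ buses of $\mathcal N_g$ can produce power, those of $\mathcal N_d$ cannot, and we assume $1\le g<n$. Let $Y$ be the admittance matrix, $V\in\mathbb C^n$ the voltages, $I=YV$ the currents, and $s_i\in\mathbb C$ the demand at bus $i$. Given a convex quadratic cost $h$ and limits $0<\underline v_i\le\overline v_i$, the problem is

$$
(OPF)\quad\left\{\begin{array}{llr}
\min\ h(p)\\
V_i\bar I_i=p_i+\mathrm j\,q_i-s_i & i\in\mathcal N_g & (1)\\
V_i\bar I_i=-s_i & i\in\mathcal N_d & (2)\\
\underline v_i\le |V_i|^2\le\overline v_i & i\in\mathcal N & (3)\\
\underline p_i\le p_i\le\overline p_i,\quad \underline q_i\le q_i\le\overline q_i & i\in\mathcal N_g & (4)
\end{array}\right.
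$$

We write $x=(\operatorname{Re}V,\operatorname{Im}V)$ and $y=(p,q)$, and denote by $\mathcal F$ the set of feasible pairs $(x,y)$.

The semidefinite rank relaxation [16] often gives a very good lower bound. When a gap remains, global methods close it by branching on non-convex relations. The methods of [5, 12] have such a relation for each line. Method RC-OPF [9] has one for each product $x_ix_j$ of the model. Lambert's method COPF [14] keeps only the $2n$ equalities $z_i=x_i^2$ and still reaches the rank relaxation value at the root. Its better behavior is attributed in [14] to this smaller number. We therefore ask how far the number can be lowered. Apart from fixing a reference angle, we know of no improvement on $2n$ for general networks.

Several lines of work are related. Counting non-convex directions is the idea behind the rank of non-convexity [13]. Reduced-space methods [7, 22] branch on a subset of the variables, either when the problem is convex in the others or by recomputing relaxations of an implicit function at each node. Binary expansions give small formulations of quadratic problems, but approximate ones [2]. We look for a single convex set that is exact, even when the power flow equations have exponentially many solution branches.

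Our contribution has three parts.

* Every compact semialgebraic set of dimension $d\ge1$ has an exact second-order cone formulation with $d$ equalities. Fewer are impossible if the set contains no segment. This gives the minimum for $(OPF)$.
* If the Jacobian of (2) has its singular values at least $\sigma$ on $\mathcal F$, then $2g$ equalities are reached with size $\mathcal O(n^3\log(n/\sigma))$. For random demands of bounded density, the size is $\mathcal O(n^4)$ with probability at least $1-2^{-n}$.
* Adding one cone per bus of $\mathcal N_d$ and one convex quadratic constraint to COPF leaves $2(g+\nu)$ equalities. Here $\nu$ is an eigenvalue count that vanishes under a loading condition.

Section 2 gives the lower bound and a tool for removing binary variables. Section 3 builds the optimal formulations, and Section 4 the compact one. Section 5 presents examples, and Section 6 concludes.

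## 2. Counting the non-convex equalities

We first fix what is being counted.

**Definition 1.** A *$k$-formulation* of $S\subseteq\mathbb R^N$ is a convex semialgebraic set $K$ such that

$$S=\{x:\ \exists\,(t,\zeta,w)\ \text{ with }\ (x,t,\zeta,w)\in K\ \text{ and }\ \zeta_j=t_j^2,\ j=1,\dots,k\}.$$

It is *conic* if $K$ is given by finitely many linear and second-order cone constraints. Its *size* is then its number of variables and constraints.

The constraints of COPF are a conic $2n$-formulation of $\mathcal F$. As in [9, 14], a formulation describes the whole feasible set, so it is valid for every cost. Since fixing $t$ leaves a convex set, we get a lower bound on $k$.

**Lemma 1.** *If $S$ contains no segment and has a $k$-formulation, then $k\ge\dim S$.*

*Proof.* For each $t\in\mathbb R^k$, the points of $S$ obtained with this value of $t$ form a convex set, so there is at most one. Hence $S$ is the image of a semialgebraic subset of $\mathbb R^k$ under a semialgebraic map. Such maps do not increase the dimension [3, Section 2.8]. ∎

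To apply it to $\mathcal F$, we use the following assumption.

**(A)** Every proper principal submatrix of $Y$ is nonsingular, and $s_i\neq0$ for some $i\in\mathcal N_d$.

The first part holds for any connected network with positive line conductances and non-negative shunt conductances. Indeed, $\operatorname{Re}(U^*YU)>0$ then holds for every $U\ne0$ that vanishes at some bus.

**Lemma 2.** *Under (A), $\mathcal F$ contains no segment.*

*Proof.* Let $V+\tau U$ be the voltages along a segment of $\mathcal F$. We have $U\neq0$, since $V$ determines $y$. The coefficient of $\tau^2$ in (1)–(2) gives $U_i\overline{(YU)_i}=0$ for all $i$. Thus $YU$ vanishes on the support of $U$. By (A), this support is $\mathcal N$, and so $YU=0$. The coefficient of $\tau$ in (2) now gives $U_i\bar I_i=0$. Hence $I_i=0$ and $s_i=0$ for all $i\in\mathcal N_d$, which contradicts (A). ∎

For the upper bound we will use binary variables. The next lemma hides any number of them in an equality that is already present. It adapts the digit encodings used in [18, 21] to prove NP-hardness of problems with one non-convex direction.

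**Lemma 3.** *Let $t\in[0,1]$ and $\beta\in[0,1]^L$. Then $\zeta=t^2$ and $\beta\in\{0,1\}^L$ hold if and only if the following system is feasible:*

$$
\begin{aligned}
&\tau_0=t,\quad \chi_0=\zeta\ge t^2,\quad \chi_L=\tau_L^2,\\
&4\tau_l=\tau_{l-1}+3\beta_l,\quad 16\chi_l=\chi_{l-1}+6a_l+9\beta_l,\quad a_l\ge\max(0,\ \beta_l+\tau_{l-1}-1),\qquad 1\le l\le L.
\end{aligned}
$$

*Proof.* ⋄ If $\zeta=t^2$ and $\beta$ is binary, take $a_l=\beta_l\tau_{l-1}$. By induction, $\chi_l=\tau_l^2$ for all $l$.

⋄ Conversely, all $\tau_l$ lie in $[0,1]$. The number $a_l-\beta_l\tau_{l-1}$ is at least $-\beta_l\tau_{l-1}$ and at least $-(1-\beta_l)(1-\tau_{l-1})$. Averaging these bounds with weights $1-\beta_l$ and $\beta_l$ shows that it is at least $-\beta_l(1-\beta_l)$. With $D_l=\chi_l-\tau_l^2$, we obtain

$$16D_l=D_{l-1}+6(a_l-\beta_l\tau_{l-1})+9\beta_l(1-\beta_l)\ \ge\ D_{l-1}+3\beta_l(1-\beta_l).$$

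Since $D_0\ge0$ and $D_L=0$, it follows that $D_0=0$ and that $\beta$ is binary. ∎

## 3. Building formulations with the fewest equalities

We now consider a general set

$$S=\{x\in[-1,1]^N:\ F_r(x)=0\ (r\le m),\ \ G_r(x)\ge0\ (r\le m')\},$$

where all polynomials have degree at most 2. We scale each $F_r$ so that the absolute values of the coefficients of its quadratic part sum to at most 1. Let $J(x)$ be the Jacobian of $F$, and let $1\le d<N$ and $0<\sigma\le1$. We call the system *$(d,\sigma)$-regular* if $J(x)$ has at least $N-d$ singular values $\ge\sigma$ at each $x\in S$.

The idea is to read a point of the relaxation as a random vector. Binary variables choose a small cube, together with $d$ coordinates that determine the others in this cube. The $d$ equalities say that the chosen coordinates have zero variance. Convex constraints then force every variance to be exactly zero, although the cube has positive width.

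Let $R=2N/\sigma$, and let $\delta=2^{-P}$ be the largest power of two not exceeding $1/(16mdR^2)$. We introduce the following variables.

* One variable in $[-1,1]$ for each monomial of degree 1, 2 or 3 in indeterminates $\xi_1,\dots,\xi_N$. With $\mathcal L(1)=1$, they define a linear form $\mathcal L$ on polynomials of degree at most 3. We set $x_i=\mathcal L(\xi_i)$.
* Binary variables $\beta_{lj}$, which define a center $c$ by $c_l=-1+\delta\sum_{j=0}^P2^j\beta_{lj}$.
* A binary $d\times N$ matrix $E$ with exactly one 1 in each row.
* Matrices $W\in[-R,R]^{N\times m}$ and $W'\in[-R,R]^{N\times d}$.

For all indices, all polynomials $a=\delta\pm(\xi_l-c_l)$ and all $u=\xi_i\pm\xi_j$, including $i=j$, we impose

$$\mathcal L(F_r)=0,\qquad \mathcal L(\xi_lF_r)=0,\qquad \mathcal L(G_r)\ge0,\tag{5}$$

$$\mathcal L(au)^2\le\mathcal L(a)\,\mathcal L(au^2),\qquad \mathcal L(a)\ge0,\qquad\mathcal L(au^2)\ge0,\tag{6}$$

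$$WJ(c)+W'E=\mathrm{Id}_N,\tag{7}$$

$$t_j=\tfrac12\sum_iE_{ji}\,\mathcal L(1+\xi_i),\qquad \zeta_j=\tfrac14\sum_iE_{ji}\,\mathcal L\big((1+\xi_i)^2\big),\qquad \zeta_j=t_j^2\qquad(j\le d).\tag{8}$$

Constraints (5)–(6) are moment and localizing constraints in the sense of [15], restricted to $2\times2$ blocks. Constraint (7) certifies that the coordinates selected by $E$ are a valid choice near $c$.

**Theorem 1.** *If the system is $(d,\sigma)$-regular, then $S$ has an explicit conic $d$-formulation of size $\mathcal O\big(N^2(N+m)\log(Nm/\sigma)+m'\big)$. At each solution, $\mathcal L(Q)=Q(x)$ for every polynomial $Q$ of degree at most 2.*

*Proof.* ⋄ We first show that each $x\in S$ extends to a solution of (5)–(8). Let $\mathcal L$ be evaluation at $x$, and choose $c$ with $\|c-x\|_\infty\le\delta$. Then (5) and (6) hold, and (8) can be satisfied for any $E$.

It remains to satisfy (7). Each row of $J(c)-J(x)$ has $\ell_1$-norm at most $2\delta$. Hence $\|J(c)-J(x)\|_2\le2\sqrt m\,\delta\le\sigma/2$, and $J(c)$ has $N-d$ singular values $\ge\sigma/2$. Inverting these singular values gives a matrix $J^+$ with

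$$\|J^+\|_2\le2/\sigma,\qquad J^+J(c)=\mathrm{Id}-UU^T,$$

where $U$ has $d$ orthonormal columns. Choose $E$ to maximize $|\det(EU)|$. By Cramer's rule, the entries of $W'=U(EU)^{-1}$ lie in $[-1,1]$. Since $(\mathrm{Id}-W'E)U=0$, the matrix $W=(\mathrm{Id}-W'E)J^+$ satisfies (7). Its entries are at most $2(1+d)/\sigma\le R$ in absolute value.

⋄ We next show that each solution of (5)–(8) has $x\in S$. Put

$$\eta=\xi-x,\qquad\Sigma_{ij}=\mathcal L(\eta_i\eta_j),\qquad\mu=\max_i\Sigma_{ii}.$$

For a matrix $M$, let $|M|_{\max}$ be its largest entry in absolute value. We prove $\Sigma=0$ in three steps.

i) *Third moments.* By (6), $\mathcal L(a(u-\theta)^2)\ge0$ for every real $\theta$. For $\tilde u=\eta_i\pm\eta_j$, this gives

$$\big|\mathcal L((\xi_l-c_l)\tilde u^2)\big|\le\delta\,\mathcal L(\tilde u^2).$$

In particular $\mathcal L(\tilde u^2)\ge0$, so that

$$|\Sigma_{ij}|\le\tfrac12(\Sigma_{ii}+\Sigma_{jj})\le\mu.\tag{9}$$

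Moreover, $\mathcal L(a)\ge0$ means $\|x-c\|_\infty\le\delta$. Therefore $|\mathcal L(\eta_l\tilde u^2)|\le2\delta\,\mathcal L(\tilde u^2)$. From $4\eta_i\eta_j=(\eta_i+\eta_j)^2-(\eta_i-\eta_j)^2$, we deduce

$$|\mathcal L(\eta_i\eta_j\eta_l)|\le\delta(\Sigma_{ii}+\Sigma_{jj})\le2\delta\mu.\tag{10}$$

ii) *The equations.* Write $F_r(\xi)=F_r(x)+(J(x)\eta)_r+F_r^{(2)}(\eta)$, where $F_r^{(2)}$ is the quadratic part. We have $\mathcal L(\eta_l)=0$, and $\mathcal L(\eta_lF_r)=0$ by (5). Hence

$$(J(x)\Sigma)_{rl}=-\mathcal L\big(\eta_lF_r^{(2)}(\eta)\big).$$

By (10), $|J(x)\Sigma|_{\max}\le2\delta\mu$. The rows of $J(c)-J(x)$ have $\ell_1$-norm at most $2\delta$, so (9) gives $|J(c)\Sigma|_{\max}\le4\delta\mu$.

iii) *Contraction.* Multiplying (7) by $\Sigma$ on the right, we get

$$|\Sigma-W'E\Sigma|_{\max}\le4mR\delta\mu.\tag{11}$$

By (8), $\Sigma_{ii}=0$ for each selected coordinate $i$, and so $E\Sigma E^T=0$ by (9). The selected columns of (11) then give $|\Sigma E^T|_{\max}\le4mR\delta\mu$. As $\Sigma$ is symmetric, the same bound holds for $E\Sigma$. Using (11) again,

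$$\mu\le(1+dR)\,4mR\delta\mu\le8mdR^2\delta\,\mu\le\mu/2.$$

Thus $\mu=0$ and $\Sigma=0$. Consequently $\mathcal L(Q)=Q(x)$ in degree at most 2, and (5) gives $x\in S$.

⋄ Finally, we put the system in conic form. The map $c\mapsto J(c)$ is affine. So each quantity $\mathcal L(\cdot)$ in (6), and each sum in (7)–(8), is affine in the variables and in products of a binary variable with a bounded variable. There are $\mathcal O(N^2(N+m)P)$ such products, and McCormick's inequalities [19] linearize each of them exactly. Constraints (6) become rotated second-order cones. We add the valid bounds $0\le t_1\le1$ and use Lemma 3 to replace all integrality constraints, together with $\zeta_1=t_1^2$, by one equality. ∎

If the size is not a concern, resolution of singularities removes the regularity assumption.

**Theorem 2.** *Every compact semialgebraic set $S$ of dimension $d\ge1$ has a conic $d$-formulation.*

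*Proof.* By [3, Theorem 2.7.2], $S$ is a finite union of sets $\{x:G_r(x)\ge0\ \forall r\}$ with polynomials $G_r$. Each is the projection of the compact algebraic set $\{(x,u):G_r(x)=u_r^2\ \forall r\}$. This set has dimension at most $d$, since the fibers are finite.

We use Hironaka's theorem [11] in its real form [1, Chapter II]. For an irreducible real algebraic set $\mathcal Z$, there are a nonsingular real algebraic set $\tilde{\mathcal Z}$ of the same dimension and a proper regular map $\tilde{\mathcal Z}\to\mathcal Z$ whose image contains every nonsingular point. Replacing $\tilde{\mathcal Z}$ by the graph of the map, we may take the map to be a projection. The singular points form an algebraic set of smaller dimension. By induction, $S$ is the union of the projections of finitely many compact nonsingular algebraic sets $\mathcal Z_1,\dots,\mathcal Z_q$ of dimension at most $d$.

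We place these sets in a common space by adding zero coordinates. Let $f_{jr}$ generate the ideal of $\mathcal Z_j$. Their Jacobian has a kernel of dimension at most $d$ at each point of $\mathcal Z_j$. The disjoint union $\bigcup_j\mathcal Z_j\times\{j\}$ is defined by

$$\prod_{j}(\tau-j)=0,\qquad f_{jr}\prod_{i\ne j}(\tau-i)=0\quad\text{for all }j,r.$$

At a solution with $\tau=j$, a kernel vector has zero $\tau$-component and is annihilated by the differentials of the $f_{jr}$. The kernel thus still has dimension at most $d$.

We make the system quadratic by adding variables defined by equations $w=w'w''$. This preserves compactness and the dimension of the kernel. After scaling, compactness shows that the system is $(d,\sigma)$-regular for some $\sigma>0$. We apply Theorem 1 and project. ∎

We return to $(OPF)$. For the rest of this section, we choose units such that $\overline v_i\le1$ and such that the absolute values of the coefficients of each form $\operatorname{Re}(V_i\bar I_i)$ and $\operatorname{Im}(V_i\bar I_i)$ sum to at most 1. Constraints (2) read $\Phi(x)=b$, where $b$ lists the real and imaginary parts of $-s_i$ for $i\in\mathcal N_d$. There are $m=2(n-g)$ equations. We call the instance *$\sigma$-regular* if the $m$ singular values of the Jacobian $J$ of $\Phi$ are at least $\sigma\in(0,1]$ at each feasible point.

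**Corollary 1.** *Let $(OPF)$ be feasible.*

*i) Under (A), the smallest $k$ for which $\mathcal F$ has a $k$-formulation is $\dim\mathcal F$, and a conic formulation attains it.*

*ii) A $\sigma$-regular instance has a conic $2g$-formulation of size $\mathcal O(n^3\log(n/\sigma))$. If moreover (A) holds and some feasible point satisfies (3)–(4) strictly, then $2g$ is the minimum.*

*Proof.* The set $\mathcal F$ is compact. It is invariant under a common rotation of the voltages, so $\dim\mathcal F\ge1$. Part i) follows from Lemmas 1 and 2 and Theorem 2.

For ii), eliminate $y$ by (1) and apply Theorem 1 with $N=2n$ and $d=2g$. Since $y$ is quadratic in $x$, it is recovered by linear equations in $\mathcal L$. Near a strictly feasible point, $\mathcal F$ is a manifold of dimension $2g$, so i) gives minimality. ∎

Regularity for some $\sigma>0$ holds for almost all demands by Sard's theorem; see [10] for a related statement. To bound the size, we need a quantitative version. We use two facts on the zero set of a real polynomial of degree 4 in $M$ variables, when this set lies in a ball of radius $r_0$:

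* it has $2^{\mathcal O(M)}$ connected components [20];
* any two points of a component are joined inside it by a path of length at most $r_0\,2^{\mathcal O(M)}$ [6].

**Proposition 1.** *Let the entries of $b$ be independent, with densities at most $\rho$, where $\rho\ge1$. For any network, the instance fails to be $\sigma$-regular with probability at most $C^n\rho\sigma$, where $C$ is an absolute constant. Hence, with probability at least $1-\varepsilon$, $\mathcal F$ has a conic $2g$-formulation of size $\mathcal O\big(n^4+n^3\log(\rho/\varepsilon)\big)$.*

*Proof.* Suppose that regularity fails at $x$. Scaling a left singular vector gives an index $r$ and vectors $\psi,u$ with $\psi_r=\|\psi\|_\infty=1$, $J(x)^T\psi=\sigma u$ and $\|u\|^2\le m$. Thus $b_r$ is a value of $\Phi_r$ on the set

$$\mathcal Z_r=\big\{(x,\psi,u,w):\ \Phi_i(x)=b_i\ (i\ne r),\ \ \psi_r=1,\ \ J(x)^T\psi=\sigma u,\ \ \|x\|^2+\|\psi\|^2+\|u\|^2+w^2=6n\big\}.$$

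This set does not depend on $b_r$. It is the zero set of a sum of squares of degree 4 in at most $6n$ variables. Along a unit-speed path in $\mathcal Z_r$, we have almost everywhere

$$\Big|\frac{d}{d\tau}\Phi_r(x)\Big|=|\psi^TJ(x)\dot x|=\sigma|u^T\dot x|\le\sigma\sqrt{6n}.$$

By the two facts above, the values of $\Phi_r$ on $\mathcal Z_r$ form a set of measure at most $2^{\mathcal O(n)}\sigma$. We condition on the other entries of $b$ and sum over $r$. For the last statement, take $\sigma=\varepsilon/(\rho C^n)$. ∎

## 4. Computing a compact formulation that branches on generators

The previous construction needs no loading condition, but Lemma 3 amplifies errors by a factor $16^L$. We now give a formulation without binary encoding that extends COPF directly.

We first recall the relaxation of [14]. Write (1)–(2) as $x^TA_rx+a_r^Ty=b_r$. With variables $z_i\ge x_i^2$, put $v_i=z_i+z_{i+n}$ and $\Delta=\sum_i(z_i-x_i^2)$. The other constraints are (4), $\underline v_i\le v_i\le\overline v_i$, the secant upper bounds on $z$, and

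$$\lambda_{\min}(A_r)\,\Delta\le b_r-x^TA_rx-a_r^Ty\le\lambda_{\max}(A_r)\,\Delta.\tag{12}$$

The objective is

$$h_{\phi,\gamma}=h(p)+\sum_r\phi_r(x^TA_rx+a_r^Ty-b_r)+\sum_{i}\gamma_i(|V_i|^2-v_i).$$

We take $(\phi,\gamma)$ from an optimal dual solution of the rank relaxation. The objective is then convex, and its minimum is the rank relaxation value [14, Theorem 1 and Corollary 1].

Our aim is to force $\Delta=0$ with few equalities. For each $i\in\mathcal N_d$, we add a variable $w_i\ge|I_i|^2$ that models $|I_i|^2$, and the rotated cone

$$|\bar s_iV_i+\underline v_iI_i|^2\le(v_i-\underline v_i)\,(|s_i|^2-\underline v_iw_i),\tag{13}$$

in which both factors are required to be non-negative. The usual cone $|s_i|^2\le v_iw_i$, as in [8], bounds $w_i$ from below. Constraint (13) bounds it from above, and this passes exactness from the voltage to the current. Let $\kappa_i=|s_i|/\underline v_i$.

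**Lemma 4.** *Constraint (13) holds on $\mathcal F$ with $v_i=|V_i|^2$ and $w_i=|I_i|^2$. Together with $v_i\ge|V_i|^2$, it implies*

$$w_i-|I_i|^2\le\kappa_i^2\,(v_i-|V_i|^2).$$

*Proof.* We drop the index $i$.

⋄ On $\mathcal F$, we have $V\bar I=-s$ and $vw=|s|^2$. Both sides of (13) equal $|s|^2v-2\underline v|s|^2+\underline v^2w$. The second factor equals $(v-\underline v)w\ge0$.

⋄ Constraint (13) implies, for every $a\in\mathbb C$,

$$|a|^2(v-\underline v)-2\operatorname{Re}\big(\bar a(\bar sV+\underline vI)\big)+|s|^2-\underline vw\ge0.$$

This can be rearranged as

$$\underline v\,\big(|a+I|^2+w-|I|^2\big)\le|a|^2v-2\operatorname{Re}(\bar a\bar sV)+|s|^2.$$

For $a=\bar sV/v$, the right-hand side is $|s|^2(v-|V|^2)/v$. We conclude with $v\ge\underline v$. ∎

We now combine these local inequalities through the network. Choose weights $\omega_i>0$ and consider the Hermitian form

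$$M(V)=\sum_{i\in\mathcal N_d}\omega_i\big(|I_i|^2-\kappa_i^2|V_i|^2\big).$$

Let $\nu$ be the number of non-positive eigenvalues of its restriction to $\{V:V_i=0,\ i\in\mathcal N_g\}$, and let $U_1,\dots,U_\nu$ be corresponding orthonormal eigenvectors. Put $k=2(g+\nu)\le2n$. Let $t\in\mathbb R^k$ list the real and imaginary parts of $V_i$ for $i\in\mathcal N_g$, and of $U_l^*V$ for $l\le\nu$.

The form $M$ is positive definite on $\{t=0\}$. By Finsler's lemma, it becomes positive definite everywhere after adding a large multiple of $\|t\|^2$. We can therefore multiply $\omega$ by a constant and choose $\Gamma>0$ such that

$$H(V)=M(V)+\Gamma\|t\|^2-\|V\|^2$$

is convex. We introduce variables $\zeta_j\ge t_j^2$, which for generator coordinates are the existing variables $z$. Our last constraint is the convex quadratic inequality

$$H(V)\le\sum_{i\in\mathcal N_d}\omega_i(w_i-\kappa_i^2v_i)+\Gamma\sum_{j=1}^k\zeta_j-\sum_{i\in\mathcal N}v_i.\tag{14}$$

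We denote by $(\overline{OPF}_G)$ the relaxation of [14] with these additional variables and constraints. It has size $\mathcal O(n)$.

**Theorem 3.** *Problem $(\overline{OPF}_G)$ is a relaxation of $(OPF)$ whose value is at least the rank relaxation value. Its feasible points satisfy*

$$\sum_{i=1}^{2n}(z_i-x_i^2)\le\Gamma\sum_{j=1}^{k}(\zeta_j-t_j^2).\tag{15}$$

*In particular, its constraints are a conic $2(g+\nu)$-formulation of $\mathcal F$.*

*Proof.* ⋄ At a point of $\mathcal F$, give each auxiliary variable its exact value. Then (13) holds by Lemma 4, and (14) holds with equality. So we have a relaxation, and adding constraints cannot lower the bound of [14].

⋄ Substituting the definition of $H$ in (14) gives

$$\Delta\le\sum_{i\in\mathcal N_d}\omega_i\Big[(w_i-|I_i|^2)-\kappa_i^2(v_i-|V_i|^2)\Big]+\Gamma\sum_j(\zeta_j-t_j^2).$$

Each bracket is non-positive by Lemma 4, which proves (15). If $\zeta_j=t_j^2$ for all $j$, then $\Delta=0$. Thus $v_i=|V_i|^2$, and (12) reduces to (1)–(2). ∎

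It remains to say when $\nu=0$. Suppose that the submatrix of $Y$ indexed by $\mathcal N_d$ has an inverse $Z$, as it does under (A).

**Corollary 2.** *If the matrix $B=(\kappa_i|Z_{ij}|)_{i,j\in\mathcal N_d}$ has spectral radius less than 1, then the weights can be chosen so that $\nu=0$. This holds in particular if*

$$\max_{i\in\mathcal N_d}\ \sum_{j\in\mathcal N_d}|Z_{ij}|\,\frac{|s_j|}{\underline v_j}<1.\tag{16}$$

*Only the $2g$ equalities $z_i=x_i^2$ of the generator buses then remain.*

*Proof.* The vectors $\alpha=(\mathrm{Id}-B)^{-1}\mathbf 1$ and $\alpha'=(\mathrm{Id}-B^T)^{-1}\mathbf 1$ are positive, with $B\alpha<\alpha$ and $B^T\alpha'<\alpha'$. Take $\omega_i=\alpha_i'/\alpha_i$.

Let $V\ne0$ vanish on $\mathcal N_g$. Then $V=ZI$ on $\mathcal N_d$, and the Cauchy–Schwarz inequality gives

$$\kappa_i^2|V_i|^2\le\Big(\sum_jB_{ij}|I_j|\Big)^2\le\alpha_i\sum_jB_{ij}\frac{|I_j|^2}{\alpha_j}.$$

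Multiplying by $\omega_i$ and summing over $\mathcal N_d$ yields

$$\sum_i\omega_i\kappa_i^2|V_i|^2\le\sum_j(B^T\alpha')_j\frac{|I_j|^2}{\alpha_j}<\sum_j\omega_j|I_j|^2,$$

that is, $M(V)>0$. Finally, $B$ has the same spectral radius as $(|Z_{ij}|\kappa_j)$, whose row sums appear in (16). ∎

Quantities like (16) are known from fixed-point proofs of power flow solvability [4, 23]. For a flat no-load profile of 1 p.u., the condition of [23, Corollary 1] is $\max_i\sum_j|Z_{ij}||s_j|<1/4$. It implies (16) whenever the lower limits on voltage magnitudes are at least 0.5 p.u.

Algorithm 1 gathers these steps. We put

$$T^2=\sum_i\overline v_i,\qquad\Lambda_0=\max_r\|A_r\|_2,\qquad\Lambda=\max\big(1,\ \Lambda_0,\ \Lambda_0\|\phi\|_1+\|\gamma\|_\infty\big).$$

> **Algorithm 1.** Solution of $(OPF)$ with tolerance $\varepsilon$
>
> **step 1:** Compute $(\phi,\gamma)$ from the rank relaxation.
>
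> **step 2:** Compute $\omega$, $t$ and $\Gamma$, and build $(\overline{OPF}_G)$.
>
> **step 3:** Run a best-first branch-and-bound on $t\in[-T,T]^k$, bisecting a longest edge. On a box $[\ell,u]$, add $\zeta_j\le(\ell_j+u_j)t_j-\ell_ju_j$. Stop when the solution of the selected node satisfies $\Lambda\Delta\le\varepsilon$.

**Corollary 3.** *On a feasible instance, Algorithm 1 returns a point that violates each real constraint by at most $\varepsilon$ and whose cost exceeds the optimal value by at most $\varepsilon$. It creates at most $2\max(1,\,4kT^2\Gamma\Lambda/\varepsilon)^{g+\nu}$ nodes.*

*Proof.* By (12) and $0\le v_i-|V_i|^2\le\Delta$, the violations and $|h_{\phi,\gamma}-h|$ are at most $\Lambda\Delta$. The selected node has the smallest bound, so its value is at most the optimal value.

On a box whose edges have length at most $\delta=2\sqrt{\varepsilon/(k\Gamma\Lambda)}$, inequality (15) gives $\Delta\le\Gamma k\delta^2/4=\varepsilon/\Lambda$. Such a box is never split. The tree thus has at most $\max(1,4T/\delta)^k$ leaves. ∎

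## 5. Some examples

Table 1 lists the six instances left unsolved in [14], with the numbers of equalities reported there. The last column is twice the number of generators, which bounds $2g$ because generators may share a bus. It applies when the instance is regular. We have not tested regularity or computed $\nu$ on these instances, and we report no running times.

| Instance | RC-OPF | COPF | $2g$ at most |
|---|---|---|---|
| case57_ieee | 426 | 114 | 14 |
| case118_ieee | 952 | 236 | 108 |
| case162_ieee_dtc | 1444 | 324 | 24 |
| case179_goc | 1246 | 358 | 58 |
| case240_pserc | 1872 | 480 | 286 |
| case300_ieee | 2236 | 600 | 138 |

*Table 1. Number of non-convex equalities.*

**The threshold of Corollary 2 is sharp.** Join a generator at bus 0 to a demand $s_1=1$ by a line of unit admittance. Take $\overline v_1>1$ and loose limits at bus 0. The spectral radius is $1/\underline v_1$, and (2) reads $V_0=V_1+1/\bar V_1$.

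If the spectral radius exceeds 1, then $V_1=\theta$ and $V_1=1/\theta$ are both feasible for real $\theta$ close to 1, and they give the same $V_0$. If $t$ consisted of generator voltages only, the segment between these two points would lie in $\mathcal F$. This contradicts Lemma 2.

**Few equalities can force ill-conditioning.** Consider a star with a generator at its center 0. Its $n-1$ leaves have demand $s_i=2$ and are joined to the center by lines of unit admittance. We require $8.5\le|V_0|^2\le10$ and $1/2\le|V_i|^2\le5$ at the leaves, and take loose production limits.

The derivative of $V_i\bar I_i$ with respect to $V_i$ is $U\mapsto U\bar I_i+V_i\bar U$. It is singular only if $|V_i|=|I_i|$, which by (2) forces $|V_0|^2=8$. These blocks are therefore uniformly nonsingular on $\mathcal F$. After a change of units, the instance is $\sigma$-regular with $1/\sigma=\mathcal O(n)$. By Corollary 1, two equalities suffice, with size $\mathcal O(n^3\log n)$. However, no formulation with few equalities can have a good error bound.

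**Proposition 2.** *Let $K$ be a $k$-formulation of this instance, scaled so that $t\in[0,1]^k$. Suppose that on $K$ each constraint (2) is violated by at most $\Gamma\sum_j|\zeta_j-t_j^2|$. Then*

$$\Gamma\ge\frac{4^{(n-1)/k}}{4k}.$$

*Proof.* We use a midpoint argument, as in [17]. With $V_0=3$, each leaf may take $V_i=1$ or $V_i=2$. This gives $2^{n-1}$ feasible points, and we lift each to a point of $K$ with $\zeta_j=t_j^2$.

Let $q=\lceil2^{(n-1)/k}\rceil-1$, so that $q<2^{(n-1)/k}\le2q$. Divide $[0,1]^k$ into $q^k$ equal cubes. Two of the lifts have vectors $t,t'$ in the same cube. Their midpoint lies in $K$, and its total violation of the equalities is $\|t-t'\|^2/4\le k/(4q^2)$. Some leaf of this midpoint has $V_i=3/2$, where (2) is violated by $1/4$. Hence $\Gamma\ge q^2/k$, which gives the result. ∎

On this network, a constant $\Gamma$ polynomial in $n$ thus requires $\Omega(n/\log n)$ equalities.

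## 6. Conclusion

Under (A), the number of scalar equalities needed to formulate the OPF problem exactly is the dimension of its feasible set. For generic strictly feasible instances, it is twice the number of generator buses, and buses without generation add nothing. This minimum is reached by a conic formulation whose size is polynomial in $n$ and $\log(1/\sigma)$.

The count alone does not measure difficulty, as the star network shows. Under the loading condition of Corollary 2, however, $2g$ equalities come with linear size, a linear error bound, and a root bound at least as strong as the rank relaxation. It remains open whether polynomial size is possible for singular instances. A numerical comparison of Algorithm 1 with COPF is left for future work.
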